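# Invisible Symmetries Give Half a Derivative: Minimax Rates for Learning from Indirect Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry reduces the need for training data when a group acts on the inputs of a learning problem. In inverse problems the group acts on an unobserved signal, and finitely many measurements usually violate the visibility condition of Beckmann and Heilenkötter. We determine what symmetry is worth in this situation. In our model, a nondegenerate Gaussian template is placed in a random pose from a connected $k$-dimensional Lie group, with a smooth compactly supported pose density. The label does not depend on the pose, and $m$ noise-free linear measurements are observed.

For compact groups, we show that all bounded measurable tasks are uniformly learnable if and only if no nonzero linear compression of the measurement is visible. Next, suppose that $m>k$ and that a constant rank condition holds, with $v$ visible and $r=k-v$ invisible group directions. For tasks of Gaussian Sobolev smoothness $s\ge0$ with $2s+r>0$, the minimax squared error for the Bayes predictor on a ball, given $N$ examples, has exact order
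$$N^{-\frac{2s+r}{2s+r+m-v}}.$$
Thus a visible direction removes one dimension, while an invisible direction adds half a derivative. We prove the same formula, with $r=k$, for affine symmetries of X-ray data under a counting condition on the rays. This condition covers two-source and limited-angle fan-beam scanners.

## 1. Introduction

Many imaging tasks ask for a property of an object rather than for the object itself. Examples are the class of a shape or the wall thickness of a tube, to be inferred from a few X-ray projections. The answer does not depend on how the object lies in the scanner, and one expects this to make it easier to learn.

Beckmann and Heilenkötter [2] developed neural networks on this premise. They showed that a group representation $\mathscr P$ on signals induces one on the data $\mathscr Ax$ exactly when the *visibility condition*
$$\operatorname{Ker}(\mathscr A\mathscr P[g])=\operatorname{Ker}(\mathscr A)\qquad\text{for all } g\in G \tag{1.1}$$
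holds. The full Radon transform satisfies (1.1), but its discretizations do not. Their networks were nevertheless data-efficient for very sparse and limited-angle geometries, where equivariance was poor. This raises a basic question: what is the statistical value of a symmetry that no longer acts on the data?

We answer this question in a Bayesian model with a Gaussian template and a random pose. The failure of (1.1) turns the symmetry into *smoothness* of the optimal predictor, in every data variable. The gain is present even if the task has no regularity at all, a case in which visible compact symmetries give no learning rate.

For a fan-beam scanner with two or more sources and $m$ rays, split equally between the sources, the consequences are as follows. The table gives the order of the number of examples needed to reach squared error $\varepsilon$ on a ball of data. The precise assumptions are in Section 2 and Example 4.2.

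| group of poses | arbitrary tasks ($s=0$) | tasks with $s=1$ |
|---|---|---|
| trivial | not learnable | $\varepsilon^{-1-m/2}$ |
| $\mathrm{SE}(2)$ | $\varepsilon^{-1-m/3}$ | $\varepsilon^{-1-m/5}$ |
| $\mathrm{Aff}^+(2)$ | $\varepsilon^{-1-m/6}$ | $\varepsilon^{-1-m/8}$ |

### 1.1 Literature Review

The statistical gain from a group that acts on the inputs has been quantified for linear models [8] and for kernel methods [3, 10]. The closest result to ours is due to Tahmasebi and Jegelka [14]. They showed that the minimax rate for invariant Sobolev regression on a compact manifold is governed by the dimension and volume of the quotient. Related work treats nonparametric regression with unknown symmetries [7, 13]. In these results the regression function is invariant on the observed space. Our formula has the same exponent as [14] in the fully visible case $r=0$. To our knowledge, the case $r>0$ is new.

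Wang et al. observed that equivariant models can help when a symmetry is only latent [15], and they bounded from below the approximation error caused by incorrect equivariance [16]. Equivariant imaging [6] exploits the failure of visibility for self-supervised reconstruction. Group-invariant moments under tomographic projections are studied in [1]. These works address questions other than the minimax rate for supervised tasks.

The gain of half a derivative has classical relatives in the smoothing of the Radon transform [11] and in the velocity averaging lemmas of kinetic theory [9]. These inspired our approach, although we do not use them. Our lower bound ends with the entropy method of Yang and Barron [17].

### 1.2 Overview of the Paper

Section 2 describes the model. Section 3 contains an averaging lemma, the criterion for learnability (Theorem 3.2) and the minimax rate (Theorem 3.3). Section 4 treats X-ray data, where the constant rank condition can fail (Theorem 4.1). It also gives an estimator that tolerates unknown shapes and noise.

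## 2. Mathematical Setting and Preliminaries

### 2.1 General Setting

Let $\mathcal X$ be a real separable Fréchet space. Let $G$ be a connected Lie group of dimension $k$, with Lie algebra $\mathfrak g$ and left Haar measure $dg$. It acts on $\mathcal X$ by continuous linear maps $\mathscr P[g]$. The measurement $\mathscr A:\mathcal X\to\mathbb R^m$ is continuous, linear and surjective. We assume that $g\mapsto\mathscr A\mathscr P[g]x$ is smooth for every $x$.

A training example $(y,z)$ is generated as follows.

1. The *template* $\xi$ has a centered Gaussian law $\nu$ on $\mathcal X$. This law is nondegenerate: every nonzero continuous linear functional has positive variance.
2. The *label* $z\in[-1,1]$ depends on $\xi$ in an unknown way. We call $F(\xi)=\mathbb E[z\mid\xi]$ the *task*.
3. The *pose* $g$ is independent of $(\xi,z)$ and has a density $p\in C_c^\infty(G)$.
4. The *data* are $y=\mathscr A\mathscr P[g]\xi$.

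Every label that is a bounded invariant function of the signal $\mathscr P[g]\xi$ is of this form, after scaling. If $G$ is compact, $p$ is constant and $\nu$ is invariant, then averaging $F$ over $G$ does not change $\mathbb E[z\mid y]$. In that case the model is exactly that of invariant tasks. For noncompact groups see Remark 4.3.

Let $F=\sum_nF_n$ be the Hermite (Wiener chaos) expansion in $L^2(\nu)$. The Gaussian Sobolev space $\mathbb D^s$ has the norm
$$\|F\|_s^2=\sum_{n\ge0}(1+n)^s\|F_n\|_{L^2(\nu)}^2 .$$
For $s\geq 0$ put $\mathcal F_s=\{F:\ |F|\le1,\ \|F\|_s\le1\}$. In particular, $\mathcal F_0$ contains *all* measurable tasks.

The density $\rho$ of $y$ is a mixture of nondegenerate Gaussians whose covariances lie in a compact set. It is therefore bounded, continuous and positive. The Bayes predictor is $f_F(y)=\mathbb E[z\mid y]$. Fix an open ball $B\subset\mathbb R^m$ and define
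$$R_N(s)=\inf_{\tilde f}\ \sup\ \mathbb E\int_B|\tilde f-f_F|^2\rho\,dy .$$
The infimum is over all estimators based on $N$ independent examples. The supremum is over all label distributions with $F\in\mathcal F_s$. Our lower bounds use only labels $z=\pm1$.

Constants in $\lesssim$ and $\asymp$ may depend on $\mathscr P,\mathscr A,\nu,p,B$, on smoothness indices and on fixed auxiliary choices. They never depend on $N$, on $F$ or on the frequency scale $\lambda$. We write $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$.

### 2.2 Visible and Invisible Symmetries

For $\eta\in\mathbb R^m$ and $X\in\mathfrak g$ put
$$a_\eta(x)=\eta\cdot\mathscr Ax,\qquad a_\eta^X(x)=\frac{d}{dt}\Big|_{t=0}a_\eta(\mathscr P[\exp tX]x).$$
The functional $a^X_\eta$ is continuous by the Banach–Steinhaus theorem. Let $Y=\{a_\eta:\eta\in\mathbb R^m\}$ be the space of measured functionals.

A finite-dimensional space of functionals is determined by its common kernel. Hence (1.1) says that $Y$ is invariant under $a\mapsto a\circ\mathscr P[g]$. Likewise, for a matrix $M$, the *compression* $M\mathscr A$ satisfies (1.1) exactly when its components span an invariant subspace of $Y$.

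The directions that are *visible at* $\eta$ form the space
$$\mathfrak g_\eta=\{X\in\mathfrak g:\ a_\eta^X\in Y\}.$$

**Definition 2.1.** The measurement is *regular with $v$ visible and $r=k-v$ invisible directions* if, for every $\eta\ne0$, the map $X\mapsto a_\eta^X$ is injective and $\dim\mathfrak g_\eta=v$.

Let $H$ be the closure of the dual space $\mathcal X'$ in $L^2(\nu)$. By nondegeneracy, $\mathcal X'$ embeds in $H$. Define
$$\Psi(g,\eta)=a_\eta\circ\mathscr P[g]\in H,\qquad Y_g=\Psi(g,\mathbb R^m).$$
For each $h\in H$ there is $x_h\in\mathcal X$ with $\langle a,h\rangle=a(x_h)$ for all $a\in\mathcal X'$ [4, Section 3.2]. So $\Psi$ is weakly smooth, and hence smooth. It is linear in $\eta$, and $\|\Psi(g,\eta)\|\asymp|\eta|$ for $g$ in a compact set. Identifying $X\in\mathfrak g$ with the velocity of the curve $\exp(tX)g$, we have
$$D\Psi(g,\eta)(X,\zeta)=(a_\eta^X+a_\zeta)\circ\mathscr P[g]. \tag{2.1}$$

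### 2.3 The Prediction Operator

It is convenient to work with $u=TF:=f_F\,\rho$. Since $\rho$ is bounded, $T$ extends to a bounded linear operator $L^2(\nu)\to L^2(\mathbb R^m)$. For a bounded function $b$ on $G$ with compact support, set
$$U_b(\eta)=\int_G b(g)\,\mathbb E\big[F\,e^{i\Psi(g,\eta)}\big]\,dg .$$
The Fourier transform of $u$ is then $\hat u(\eta)=\mathbb E[ze^{i\eta\cdot y}]=U_p(\eta)$.

For a symmetric set $\Lambda\subset\mathbb R^m$ of finite measure, let $\tilde u_\Lambda$ be the function with Fourier transform $\mathbf 1_\Lambda(\eta)\,N^{-1}\sum_{j\le N}z_je^{i\eta\cdot y_j}$. Plancherel's theorem gives
$$(2\pi)^m\,\mathbb E\|\tilde u_\Lambda-u\|_{L^2}^2\le\frac{|\Lambda|}{N}+\int_{\mathbb R^m\setminus\Lambda}|\hat u|^2\,d\eta . \tag{2.2}$$
Since $\rho$ is bounded below on $B$, any $L^2$ bound for an estimator $\tilde u$ of $u$ bounds the risk of $\tilde f=\tilde u/\rho$.

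## 3. Mathematical Results

We start from a quantitative form of visibility. For a compact set $O\subset G$ of positive measure, let
$$V_O(\eta)=\int_O\int_O\exp\Big(-\tfrac1{16}\operatorname{dist}\big(\Psi(g,\eta),Y_{g'}\big)^2\Big)\,dg\,dg'.$$
This function measures how many changes of pose keep the frequency $\eta$ almost observable. It is constant if (1.1) holds. Otherwise, its decay forces decay of $\hat u$.

**Lemma 3.1 (averaging lemma).** *Let $b$ be bounded, measurable and zero outside $O$. For every $s\ge0$ and every multi-index $\alpha$,*
$$\int_{\mathbb R^m}|\partial^\alpha U_b(\eta)|^2\,\frac{\langle\eta\rangle^{2s}}{V_O(\eta)}\,d\eta\lesssim\|F\|_s^2 .$$

*Proof.* The map $a\mapsto e^{ia}$ is smooth from $H$ to $L^2(\nu;\mathbb C)$. Its Hermite expansion gives
$$K_s(a,a'):=\langle e^{ia},e^{ia'}\rangle_{-s}=e^{-(\|a\|^2+\|a'\|^2)/2}\sum_{n\ge0}\frac{\langle a,a'\rangle^n}{(1+n)^s\,n!}.$$
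Consider the quadratic forms
$$Q_t(a,a')=\tfrac12e^{-t}\|a-a'\|^2+\tfrac12(1-e^{-t})(\|a\|^2+\|a'\|^2),\qquad t\ge0 .$$
Then $K_0=e^{-Q_0}$, and $K_s=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t}e^{-Q_t}\,dt$ for $s>0$.

The forms $Q_t$ are nonnegative and uniformly bounded, so $\|DQ_t\|^2\lesssim Q_t$. Every derivative of $e^{-Q_t}$ therefore has norm $\lesssim e^{-Q_t/2}$. Moreover, $\|a-a'\|^2\le2\|a\|^2+2\|a'\|^2$ implies
$$Q_t\ge\tfrac18\|a-a'\|^2+\tfrac14(1-e^{-t})\|a\|^2 .$$
Integrating in $t$, we obtain for each $j\ge0$
$$\|D^jK_s(a,a')\|\lesssim(1+\|a\|)^{-2s}e^{-\|a-a'\|^2/16}. \tag{3.1}$$

For $h\in C_c(\mathbb R^m)$ we have $\int h\,\partial^\alpha U_b\,d\eta=\mathbb E[F\Phi]$, where
$$\Phi=\iint h(\eta)\,b(g)\,\partial_\eta^\alpha e^{i\Psi(g,\eta)}\,dg\,d\eta .$$
Expanding the norm gives $\|\Phi\|_{-s}^2=\iint h(\eta)\overline{h(\eta')}\,\kappa(\eta,\eta')\,d\eta\,d\eta'$ with a Hermitian kernel $\kappa$. By (3.1),
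$$|\kappa(\eta,\eta')|\lesssim\langle\eta\rangle^{-2s}\int_O\int_Oe^{-\|\Psi(g,\eta)-\Psi(g',\eta')\|^2/16}\,dg\,dg'.$$
Split $\Psi(g,\eta)$ into its components in $Y_{g'}$ and $Y_{g'}^\perp$, and integrate over $\eta'$. This yields $\int|\kappa(\eta,\eta')|\,d\eta'\lesssim\langle\eta\rangle^{-2s}V_O(\eta)$. Since $2|h(\eta)h(\eta')|\le|h(\eta)|^2+|h(\eta')|^2$, it follows that
$$\Big|\int h\,\partial^\alpha U_b\,d\eta\Big|^2\le\|F\|_s^2\,\|\Phi\|_{-s}^2\lesssim\|F\|_s^2\int|h|^2\langle\eta\rangle^{-2s}V_O\,d\eta .$$
The claim follows by duality. ∎

Our first theorem decides when symmetry alone makes learning possible. It needs no rank condition.

**Theorem 3.2 (learnability criterion).** *Let $G$ be compact. The following statements are equivalent.*

*(i) $R_N(0)\to0$ as $N\to\infty$.*

*(ii) No nonzero compression $M\mathscr A$ satisfies the visibility condition.*

*If (ii) fails, then $R_N(0)\ge\frac12\mathbb P(y\in B)$ for all $N$. The implication (ii)$\Rightarrow$(i) also holds for noncompact $G$.*

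*Proof.* (ii)$\Rightarrow$(i): Fix $\omega\ne0$. We claim that $\{g:\Psi(g,\omega)\in Y\}$ is a null set. Otherwise, choose a subspace $Y^0\subset Y$ of least dimension such that $E=\{g:\Psi(g,\omega)\in Y^0\}$ has positive measure. Clearly $Y^0\neq\{0\}$.

For all $h$ near the identity, $E\cap Eh^{-1}$ has positive measure. On this set, $\Psi(g,\omega)$ lies in $Y^0\cap(Y^0\circ\mathscr P[h]^{-1})$. Minimality gives $Y^0\circ\mathscr P[h]^{-1}=Y^0$. Since $G$ is connected, $Y^0$ is invariant, contrary to (ii).

By right translation, $\{g:\Psi(g,\omega)\in Y_{g'}\}$ is null for every $g'$. Take $O=\operatorname{supp}p$. Then $V_O(\lambda\omega)$ decreases to $0$ as $\lambda\to\infty$, uniformly for $|\omega|=1$ by Dini's theorem. Lemma 3.1 shows that $\int_{|\eta|>\lambda}|\hat u|^2\to0$ uniformly over $\mathcal F_0$. Now apply (2.2) to the ball of radius $N^{1/(2m)}$.

(i)$\Rightarrow$(ii): Suppose that $a\ne0$ lies in an invariant subspace of $Y$. The invariant quadratic form $\int_Ga(\mathscr P[g]x)^2\,dg$ then equals $Q(\mathscr Ax)$ for a nonzero quadratic form $Q$ on $\mathbb R^m$. Thus $Q(y)=Q(\mathscr A\xi)$, and this random variable has no atoms.

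Split $\mathbb R$ into $2N$ intervals $I$ with equal probabilities $\mathbb P(y\in B,\ Q(y)\in I)$. Give the intervals independent random signs, and let $z$ be the sign of the interval containing $Q(\mathscr A\xi)$. At least $N$ intervals contain no training example. On each of them, every estimator has squared error at least $1$ on average over the signs. Hence $R_N(0)\ge\frac12\mathbb P(y\in B)$. ∎

We come to the main result.

**Theorem 3.3 (an invisible direction gives half a derivative).** *Let $\mathscr A$ be regular with $v$ visible and $r$ invisible directions, and let $s\ge0$. Then*
$$\|f_F\,\rho\|_{H^{s+r/2}(\mathbb R^m)}\lesssim\|F\|_s. \tag{3.2}$$
*If in addition $m>k$ and $2s+r>0$, then*
$$R_N(s)\asymp N^{-\frac{2s+r}{2s+r+m-v}}. \tag{3.3}$$

We make three comments before the proof.

First, the trivial group gives the classical exponent $2s/(2s+m)$, and $r=0$ gives the quotient exponent $2s/(2s+m-k)$.

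Second, for fixed $k,m,s$ with $m>k+2s$, the exponent in (3.3) increases with $r$. In this range an invisible direction speeds up learning more than a visible one. This concerns the distance to the best predictor based on $y$, and not the information that the measurement loses.

Third, (3.2) is more than the smoothing caused by convolution with $p$. For a fixed template, the data lie on a set of dimension at most $k<m$. The gain in all $m$ directions comes from the interplay of pose and template.

The statistical part of the proof will be used again in Section 4, so we state it separately. Write $\sigma_j$ for singular values.

**Proposition 3.4.** *Let $q>r\ge0$ satisfy $q-r=m-k$. Suppose that for every $s\ge0$*
$$\sigma_j\big(T:\mathbb D^s\to L^2(\mathbb R^m)\big)^2\lesssim j^{-(2s+r)/q}. \tag{3.4}$$
*Then $R_N(s)\asymp N^{-(2s+r)/(2s+r+q)}$ whenever $2s+r>0$.*

For $s=r=0$, condition (3.4) just means that $T$ is bounded. Only upper bounds on singular values are assumed. The matching lower bound comes from the low dimension of the data of a fixed template.

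*Proof.* Put $\beta=s+r/2$.

*Step 1: the upper bound.* Let $e_1,\dots,e_n$ be the leading left singular functions of $T$. Estimate $\langle u,e_l\rangle=\mathbb E[ze_l(y)]$ by its empirical mean. The resulting series estimator has mean squared $L^2$ error at most $\|\rho\|_\infty n/N+\sigma_{n+1}^2$. Choose $n\asymp N^{q/(2\beta+q)}$.

*Step 2: smooth tasks with bounded data.* Let $Q(x)$ be the squared $H^{k+1}$ norm of $g\mapsto\mathscr A\mathscr P[g]x$ on a relatively compact open neighbourhood of $\operatorname{supp}p$. Sobolev embedding gives
$$\sup_{g\in\operatorname{supp}p}|\mathscr A\mathscr P[g]x|^2\lesssim Q(x). \tag{3.5}$$
Choose $R$ such that $c_0=\mathbb P(Q(\xi)\le R,\ y\in B)>0$. Put $\vartheta=\chi(Q)$, where $\chi\in C_c^\infty(\mathbb R;[0,1])$ equals $1$ on $[0,R]$.

The form $Q$ is an integral of squares of elements of $H$ and has finite mean. Diagonalizing gives $Q=\sum c_j\zeta_j^2$, with $\zeta_j$ orthonormal in $H$, $c_j\ge0$ and $\sum c_j<\infty$. Its Malliavin derivatives satisfy $\|DQ\|^2\lesssim Q$, $\|D^2Q\|_{HS}\lesssim1$ and $D^3Q=0$. Each Malliavin derivative of $\vartheta$ is therefore bounded in Hilbert–Schmidt norm.

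For integers $l$ one has $\|F\|_l^2\asymp\sum_{j\le l}\mathbb E\|D^jF\|_{HS}^2$ [12, Section 1.2]. By the Leibniz rule, multiplication by $\vartheta$ is bounded on $\mathbb D^l$.

For $\lambda\ge2$ define
$$J_\lambda F(x)=\vartheta(x)\int F\big(\sqrt{1-\lambda^{-2}}\,x+\lambda^{-1}x'\big)\,d\nu(x').$$
By Mehler's formula, the integral multiplies $F_n$ by $(1-\lambda^{-2})^{n/2}$. Hence
$$|J_\lambda F|\le\sup|F|,\qquad\|J_\lambda F\|_l\lesssim\lambda^l\|F\|_0 . \tag{3.6}$$
The second bound holds for integers $l$, and then for all real $l\ge0$ by Hölder's inequality.

Let $T_\lambda F=(TJ_\lambda F)|_B$, regarded as an operator $L^2(\nu)\to L^2(B)$. Put $n=\lambda^q$ and $\gamma=r/q<1$. Using (3.4) and (3.6) with the smoothness indices $0$ and $q$, we find
$$\sigma_j(T_\lambda)^2\lesssim j^{-\gamma}\min\{1,(n/j)^2\}. \tag{3.7}$$

*Step 3: the kernel of $T_\lambda$ is large.* Let $\xi_0,\xi'$ be independent with law $\nu$, and independent of the pose. Set
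$$\xi=\sqrt{1-\lambda^{-2}}\,\xi_0+\lambda^{-1}\xi',\qquad y=\mathscr A\mathscr P[g]\xi .$$
The pair $(\xi_0,\xi)$ is exchangeable, so $J_\lambda F(\xi)=\vartheta(\xi)\,\mathbb E[F(\xi_0)\mid\xi]$. Consequently
$$T_\lambda F=\mathbb E[F(\xi_0)\,t_{\xi_0}],$$
where $t_{\xi_0}\ge0$ is the density on $B$ of the measure $S\mapsto\mathbb E[\vartheta(\xi)\mathbf 1_{y\in S}\mid\xi_0]$.

We have $\mathbb E|y-\mathscr A\mathscr P[g]\xi_0|\lesssim\lambda^{-1}$. Hence there is $L$, independent of $\lambda$, such that with probability at least $c_0/2$ all of the following hold:

- $\vartheta(\xi)=1$ and $y\in B$;
- $h\mapsto\mathscr A\mathscr P[h]\xi_0$ has $C^1$ norm at most $L$ on a fixed compact neighbourhood of $\operatorname{supp}p$;
- $y$ lies within distance $L/\lambda$ of $\{\mathscr A\mathscr P[h]\xi_0:h\in\operatorname{supp}p\}$.

Under the second condition, the neighbourhood in the third is covered by $O(\lambda^k)$ balls of radius $O(\lambda^{-1})$. Its volume is thus $O(\lambda^{k-m})$. Applying the Cauchy–Schwarz inequality on it gives $c_0/2\lesssim\lambda^{(k-m)/2}\,\mathbb E\|t_{\xi_0}\|_{L^2(B)}$. Since $m-k=q-r$, this reads
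$$\mathbb E\|t_{\xi_0}\|_{L^2(B)}\gtrsim n^{(1-\gamma)/2}. \tag{3.8}$$

*Step 4: many separated tasks.* For $0<\epsilon<1$, let $\Pi$ be the projection onto the left singular functions of $T_\lambda$ with indices $\epsilon n<j\le n/\epsilon$. By (3.7),
$$\mathbb E\|(I-\Pi)t_{\xi_0}\|^2=\|(I-\Pi)T_\lambda\|_{HS}^2\lesssim(\epsilon^{1-\gamma}+\epsilon^{1+\gamma})\,n^{1-\gamma}.$$
Fix $\epsilon$ so small that (3.8) implies $\mathbb E\|\Pi t_{\xi_0}\|\gtrsim n^{(1-\gamma)/2}$.

The set $\mathcal K=\{\Pi T_\lambda F:|F|\le1\}$ has radius $O(n^{-\gamma/2})$ and lies in a space of dimension at most $n/\epsilon$. Let $\Gamma$ be an independent standard Gaussian vector in that space. Then
$$\mathbb E\sup_{w\in\mathcal K}\langle\Gamma,w\rangle=\mathbb E|\langle\Gamma,t_{\xi_0}\rangle|=\sqrt{2/\pi}\;\mathbb E\|\Pi t_{\xi_0}\|\gtrsim n^{(1-\gamma)/2}.$$
If a maximal $\delta$-separated subset of $\mathcal K$ has $M$ elements, the left side is at most
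$$Cn^{-\gamma/2}\sqrt{\log M}+\delta\sqrt{n/\epsilon}.$$
Taking $\delta$ to be a small multiple of $n^{-\gamma/2}=\lambda^{-r/2}$ gives $\log M\gtrsim\lambda^q$.

Let $F^1,\dots,F^M$ generate this subset, and put $\tilde F^i=c\lambda^{-s}J_\lambda F^i$. For a small constant $c$, (3.6) shows that these tasks belong to
$$\mathcal F'=\{F\in\mathcal F_s:\ |F|\le\tfrac12,\ F=0\text{ where }\vartheta=0\}.$$
Their Bayes predictors have mutual distances $\gtrsim\lambda^{-\beta}$ in $L^2(B,\rho\,dy)$.

*Step 5: the information bound.* For $F\in\mathcal F'$ let $P_F$ be the law of $(y,z)$ with labels $z=\pm1$. By (3.5), $f_F$ vanishes outside a fixed ball. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_F\|P_{F'})\le\int\frac{(f_F-f_{F'})^2}{1-f_{F'}^2}\,\rho\,dy\lesssim\|TF-TF'\|_{L^2}^2 .$$

By (3.4), $T\mathcal F'$ lies in an ellipsoid with semi-axes $O(j^{-\beta/q})$. It therefore contains a $\delta$-net of logarithmic cardinality $O(\delta^{-q/\beta})$ [5]. Let $I$ be the mutual information between a uniformly chosen task $\tilde F^i$ and the sample. Comparison with the uniform mixture of product laws over the net, as in [17], gives
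$$I\lesssim\delta^{-q/\beta}+N\delta^2 .$$
With $\delta=N^{-\beta/(2\beta+q)}$ we get $I\lesssim N^{q/(2\beta+q)}$.

Choose $\lambda=C_1N^{1/(2\beta+q)}$, with $C_1$ so large that $\log M\ge2(I+\log2)$. By Fano's inequality, every test misidentifies $i$ with probability at least $1/2$. Therefore $R_N(s)\gtrsim\lambda^{-2\beta}$, as claimed. ∎

To verify (3.4) we use the following consequence of the min–max principle. Suppose that linear functionals $c_i$ and weights $w_i\ge1$ satisfy
$$\|TF\|_{L^2}^2\lesssim\sum_i|c_i(F)|^2,\qquad\sum_iw_i|c_i(F)|^2\lesssim\|F\|_s^2,\qquad\#\{i:w_i\le t\}\lesssim t^a. \tag{3.9}$$
On the common kernel of the $c_i$ with $w_i\le t$, we have $\|TF\|^2\lesssim t^{-1}\|F\|_s^2$. Hence $\sigma_j^2\lesssim j^{-1/a}$.

*Proof of Theorem 3.3.* *Step 1: invisible directions.* We show that every $g_0\in G$ has a compact neighbourhood $O$ with
$$V_O(\eta)\lesssim\langle\eta\rangle^{-r}. \tag{3.10}$$
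Fix a unit vector $\omega_0$. Let $\phi_{g',\omega}(g)$ be the component of $\Psi(g,\omega)$ orthogonal to $Y_{g'}$. By (2.1), the differential of $\phi_{g_0,\omega_0}$ at $g_0$ has kernel $\mathfrak g_{\omega_0}$, and so has rank $r$.

Choose coordinates $g=(t,t')\in\mathbb R^r\times\mathbb R^v$ in which this differential is injective in $t$. By continuity, on a small cube and for $(g',\omega)$ near $(g_0,\omega_0)$,
$$\|\phi_{g',\omega}(t_1,t')-\phi_{g',\omega}(t_2,t')\|\gtrsim|t_1-t_2| .$$
The subset of the cube where $\|\phi_{g',\omega}\|\le\epsilon$ thus has measure $O(\epsilon^r)$. It follows that $e^{-\lambda^2\|\phi_{g',\omega}\|^2/16}$ has integral $O(\lambda^{-r})$ over the cube. Cover the unit sphere by finitely many neighbourhoods of points $\omega_0$, and intersect the corresponding neighbourhoods of $g_0$. This proves (3.10).

A finite partition of unity and Lemma 3.1 now give, for every $b\in C_c^\infty(G)$ and every $\alpha$,
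$$\int\langle\eta\rangle^{2s+r}|\partial^\alpha U_b|^2\,d\eta\lesssim\|F\|_s^2 . \tag{3.11}$$
The case $b=p$, $\alpha=0$ is (3.2).

*Step 2: visible directions.* For $\eta\ne0$, formula (2.1) shows that
$$\ker D\Psi(g,\eta)=\{(X,\zeta):a_\eta^X+a_\zeta=0\}.$$
This space is independent of $g$. By regularity, it has dimension $v$ and projects injectively onto a subspace $\mathcal V_\eta\subset\mathbb R^m$. Thus $\mathcal V$ is a smooth distribution of rank $v$ on $\mathbb R^m\setminus\{0\}$.

Every section of $\mathcal V$ lifts to a vector field on $G\times(\mathbb R^m\setminus\{0\})$ that annihilates $\Psi$. The bracket of two lifts again annihilates $\Psi$, and it projects to the bracket of the sections. So $\mathcal V$ is involutive.

Put $q=m-v$. By the Frobenius theorem, there are finitely many charts $\omega(\theta,\tau)$, with $(\theta,\tau)\in[-2,2]^q\times[-2,2]^v$, having these properties:

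- they take values in $\{\frac12\le|\eta|\le4\}$;
- the images of $[-1,1]^m$ cover $\{1\le|\eta|\le2\}$;
- the vectors $\partial_{\tau_i}\omega$ lie in $\mathcal V$.

Let $X_1,\dots,X_k$ be a basis of $\mathfrak g$. The lift of $\partial_{\tau_i}$ has the form $\partial_{\tau_i}+\sum_l\mu_{il}(\theta,\tau)X_l$ with smooth coefficients. By linearity in $\eta$, it annihilates $\Psi(g,\lambda\omega(\theta,\tau))$ for every $\lambda$. Integration by parts in $g$ yields
$$\partial_{\tau_i}\big[U_b(\lambda\omega)\big]=\sum_l\mu_{il}\,U_{X_lb}(\lambda\omega). \tag{3.12}$$
Thus derivatives in visible directions cost no power of $\lambda$.

*Step 3: counting.* Let $\chi\in C_c^\infty((-2,2)^m)$ equal $1$ on $[-1,1]^m$. For each chart and each $\lambda=1,2,4,\dots$, put
$$W_\lambda=\lambda^{m/2}\,\chi\cdot\hat u(\lambda\omega).$$
Apply derivatives $\partial_\tau$ to $W_\lambda$ first, and derivatives $\lambda^{-1}\partial_\theta$ afterwards. By (3.12), the result is a combination of functions $\lambda^{m/2}(\partial^\alpha U_b)(\lambda\omega)$ with uniformly bounded coefficients. Here $b$ ranges over finitely many derivatives of $p$.

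Let $c_{\lambda,n}(F)$, for $n=(n',n'')\in\mathbb Z^q\times\mathbb Z^v$, be the Fourier coefficients of $W_\lambda$ on $[-2,2]^m$. The dyadic shells have bounded overlap. Hence (3.11) gives, for every integer $M$,
$$\sum_{\lambda,n}w_{\lambda,n}|c_{\lambda,n}(F)|^2\lesssim\|F\|_s^2,\qquad w_{\lambda,n}=\lambda^{2s+r}\Big(1+\frac{|n'|}\lambda+|n''|\Big)^{2M}.$$
We cover the unit ball by adding the Fourier coefficients of $\chi\hat u$, with the weights $w_{1,n}$. The first two conditions of (3.9) then hold. If $2s+r>0$ and $M$ is large, the number of weights not exceeding $t$ is at most a constant times
$$\sum_{\lambda^{2s+r}\le t}\lambda^q\,\big(t\lambda^{-(2s+r)}\big)^{m/(2M)}\lesssim t^{q/(2s+r)} .$$
This proves (3.4). Since $q-r=m-k$, Proposition 3.4 gives (3.3). ∎

We end this section by showing that full invisibility is the typical case.

**Example 3.5.** Let $\mathcal X=\mathcal S(\mathbb R^d)$ be the real Schwartz space. Let $G$ be a connected Lie subgroup of the affine group, acting by $\mathscr P[g]x=x\circ g^{-1}$. An admissible template is a Hermite series with independent Gaussian coefficients of positive, exponentially decaying variance.

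Consider sensors $(\mathscr Ax)_i=\int x\varphi_i$ with $\varphi_i\in\mathcal S(\mathbb R^d)$. Regard $X\in\mathfrak g$ as an affine vector field. The derivative of the $i$th sensor in direction $X$ is then integration against $\operatorname{div}(\varphi_iX)$. So $\mathscr A$ is regular with $r=k$ whenever the $m(k+1)$ functions $\varphi_i$ and $\operatorname{div}(\varphi_iX_l)$ are linearly independent.

This condition is the nonvanishing of a Gram determinant, which is a polynomial in $(\varphi_1,\dots,\varphi_m)$. The polynomial is not identically zero. To see this, take nonzero $\varphi_i$ with disjoint supports. Give each of them finitely many zeros $u_j$, with gradients chosen so that the equations $X(u_j)\cdot\nabla\varphi_i(u_j)=0$ force $X=0$. Hence the sensors that are regular with $r=k$ contain an open dense subset of $\mathcal S(\mathbb R^d)^m$.

## 4. Sparse X-Ray Measurements

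### 4.1 The Rate for Finitely Many Rays

We keep $\mathcal X$, $G$ and $\mathscr P$ from Example 3.5, with $d\ge2$ and $k\ge1$. For distinct lines $\ell_1,\dots,\ell_m$, let
$$(\mathscr Ax)_i=\int_{\ell_i}x .$$
This measurement is in general not regular. For instance, a single ray does not notice translations along itself.

For $S\subset\{1,\dots,m\}$, let $r(S)$ be the codimension in $\mathfrak g$ of the space of those $X$ whose flow preserves every line $\ell_i$ with $i\in S$. We call the rays *balanced* if $r(\{1,\dots,m\})=k<m$ and
$$\frac{r(S)}{k}>\frac{|S|}{m}\qquad\text{for every nonempty proper subset }S. \tag{4.1}$$

**Theorem 4.1 (rate for X-ray data).** *If the rays are balanced, then for every $s\ge0$*
$$R_N(s)\asymp N^{-\frac{2s+k}{2s+k+m}} .$$

*Proof.* *Step 1: linear independence.* Let $\psi(\ell)\in H$ denote integration along $\ell$ with respect to arc length. Like $\Psi$, the map $\psi$ is weakly smooth, hence smooth, on the manifold of lines. At the line $\{u_0+te\}$ with $|e|=1$, its first derivatives are the functionals
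$$x\mapsto\int(b_0+tb_1)\cdot\nabla x(u_0+te)\,dt,\qquad b_0,b_1\perp e .$$

For distinct lines, the values of $\psi$ and all their first partial derivatives are linearly independent. Indeed, test a linear relation on functions supported near a segment of one line that misses the others. Their values and normal derivatives along the segment can be prescribed freely. So all coefficients belonging to that line vanish.

*Step 2: decay of $V_O$.* We have $\Psi(g,\eta)=\sum_i\eta_i\,c_i(g)\,\psi(g^{-1}\ell_i)$ with smooth positive functions $c_i$. Let $O$ be a small compact neighbourhood of a point of $G$. For $g,g'\in O$, let $\delta_i$ be the difference between the local coordinates of $g^{-1}\ell_i$ and $g'^{-1}\ell_i$. Modulo $Y_{g'}$, Taylor's formula gives
$$\Psi(g,\eta)\equiv\sum_i\eta_i\,c_i(g)\,D\psi(g'^{-1}\ell_i)\,\delta_i+O\Big(\sum_i|\eta_i||\delta_i|^2\Big).$$
By Step 1, for small $O$ this implies
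$$\operatorname{dist}(\Psi(g,\eta),Y_{g'})\gtrsim\sum_i|\eta_i||\delta_i| .$$

Write $g=\exp(X)g'$, and let $L_iX$ be the initial velocity of the curve $\exp(tX)\ell_i$. The vector field that $X$ induces on lines has local Lipschitz constant $O(|X|)$. For $|t|\le1$, the velocity along the curve therefore changes only by a relative amount $O(|X|)$. Hence $|\delta_i|\asymp|L_iX|$. With Euclidean norms on $\mathfrak g$ and on the tangent spaces, a Gaussian integral in $X$ gives
$$V_O(\eta)\lesssim\frac1{\Delta(\eta)},\qquad\Delta(\eta)=\det\Big(I+\sum_i\eta_i^2L_i^*L_i\Big)^{1/2}. \tag{4.2}$$

*Step 3: counting frequencies.* Put $w(\eta)=\langle\eta\rangle^{2s}\Delta(\eta)$ and $a=m/(2s+k)$. The weight $w$ varies by a bounded factor on unit cubes. We claim that
$$\#\{n\in\mathbb Z^m:w(n)\le t\}\lesssim t^a . \tag{4.3}$$
After relabelling the rays, it suffices to count those $n$ with $|n_1|\ge\dots\ge|n_m|$. Put $r_j=r(\{1,\dots,j\})$ and $r_0=0$. The matrix $\sum_{i\le j}L_i^*L_i$ has rank $r_j$. At $\eta=n$, the matrix in (4.2) thus has at least $r_j$ eigenvalues $\gtrsim\langle n_j\rangle^2$. It follows that
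$$\Delta(n)\gtrsim\prod_j\langle n_j\rangle^{r_j-r_{j-1}} .$$

Let $b_j=\lfloor\log_2\langle n_j\rangle\rfloor$, $b_{m+1}=0$ and $d_j=b_j-b_{j+1}\ge0$. For given $(d_j)$ there are $O(2^{\sum jd_j})$ points $n$, and each satisfies $w(n)\gtrsim2^{\sum(2s+r_j)d_j}$. Sum first over the admissible values of $d_m$, using $r_m=k$. The count is then at most a constant times
$$t^a\prod_{j<m}\ \sum_{d_j\ge0}2^{(j-a(2s+r_j))d_j}.$$
By (4.1), $m(2s+r_j)>j(2s+k)$ for $j<m$. All the series converge, which proves (4.3).

*Step 4: conclusion.* Take $\chi$ as in Step 3 of the proof of Theorem 3.3. Let $c_{n,l}(F)$, $l\in\mathbb Z^m$, be the Fourier coefficients of $\chi\cdot\hat u(n+\cdot)$. Lemma 3.1, (4.2) and a partition of unity give
$$\sum_{n,l}w(n)\langle l\rangle^{2M}|c_{n,l}(F)|^2\lesssim\|F\|_s^2 .$$
By (4.3), the number of these weights not exceeding $t$ is $\lesssim\sum_l(t\langle l\rangle^{-2M})^a\lesssim t^a$ for large $M$. Hence (3.9) gives (3.4) with $r=k$ and $q=m$. Proposition 3.4 completes the proof. ∎

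**Example 4.2.** Let $d=2$.

*Rotations.* No line is preserved by the flow of $\mathrm{SO}(2)$, so any $m\ge2$ rays are balanced. Step 1 above also shows that they are regular with $r=1$. If one adds the contrast changes $x\mapsto cx$, $c>0$, the measurement becomes regular with $v=r=1$. This is a mixed case of Theorem 3.3.

*Rigid motions.* For $\mathrm{SE}(2)$ we have $r(S)=2$ if the lines in $S$ are parallel, and $r(S)=3$ otherwise. The rays are balanced exactly when $m\ge4$ and every parallel class has fewer than $2m/3$ lines.

*Affine maps.* For $\mathrm{Aff}^+(2)$ the rays are balanced if $m\ge7$, at most $m/2$ lines pass through any point, and every parallel class has fewer than $m/2$ lines.

Indeed, a nonzero affine vector field preserving the lines in $S$ vanishes at their intersections, so these intersections are collinear. Thus $r(S)<6$ only in the following cases:

- one line, with $r(S)=2$;
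- two or more parallel lines, with $r(S)=3$;
- two intersecting lines, with $r(S)=4$;
- three or more concurrent lines, or two or more parallel lines and one transversal, with $r(S)=5$.

In each case the assumptions give $m\,r(S)>6|S|$.

Now consider a fan-beam scanner with at least two sources and the same number $n\ge4$ of rays per source, no ray containing two sources. It is balanced for both $\mathrm{SE}(2)$ and $\mathrm{Aff}^+(2)$. So is a parallel-beam scanner with at least three directions and the same number $n\ge3$ of rays in each. For these scanners,
$$R_N(s)\asymp N^{-\frac{2s+3}{2s+3+m}}\quad\text{for }\mathrm{SE}(2),\qquad R_N(s)\asymp N^{-\frac{2s+6}{2s+6+m}}\quad\text{for }\mathrm{Aff}^+(2).$$
The exponents do not change if all views are confined to a small angle.

**Remark 4.3.** For suitable template laws, every task agrees almost surely with an invariant function on $\mathcal X$, even for noncompact $G$. The lower bound in Theorem 4.1 then holds within invariant tasks.

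For example, let $h(u)=\sum_i(u_i^4+iu_i)$ and $\xi=\zeta e^{-h}+e^{-|u|^6}\xi_1$. Here $\xi_1$ is an admissible template and $\zeta$ is an independent standard Gaussian. The law of $\xi$ is nondegenerate, because $C_c^\infty$ is dense in $\mathcal S$.

Suppose that two functions of this form, with $\zeta\ne0$, differ by an affine map $g$. Their decay shows that the polynomial $h\circ g-h$ is bounded, hence constant. The quartic terms force the linear part of $g$ to be a signed permutation. The cubic terms then force the translation to vanish, and the linear terms force $g$ to be the identity. Thus $(g,\xi)\mapsto\mathscr P[g]\xi$ is injective on such templates. By the Lusin–Souslin theorem, each Borel task extends from them to an invariant Borel function.

### 4.2 Unknown Shapes and Noisy Data

In the fully invisible case, the upper bound requires only a Gaussian *component* in the template. It is attained by an estimator that knows neither the template law nor the pose density.

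**Corollary 4.4.** *Let $\mathscr A$ be regular with $r=k\ge1$, or be given by balanced rays. Suppose that*
$$y=\mathscr A\mathscr P[g](\xi_*+\xi)+e,$$
*where $\xi\sim\nu$ and $\xi_*$ is an arbitrary random element of $\mathcal X$, independent of $\xi$. Assume that $(\xi_*,\xi,z)$, $g$ and $e$ are independent, that $|z|\le1$, and that $g$ has a bounded density with compact support. Let $u$ be the product of $\mathbb E[z\mid y]$ and the density of $y$.*

*Take $\Lambda=\{|\eta|\le N^{1/(k+m)}\}$ in the regular case and $\Lambda=\{\Delta\le N^{k/(k+m)}\}$ for rays. Then*
$$\mathbb E\|\tilde u_\Lambda-u\|_{L^2}^2\lesssim N^{-\frac{k}{k+m}},$$
*uniformly over the labels and the laws of $\xi_*$ and $e$. For $z=\pm1$, the expected excess misclassification probability of $\operatorname{sign}\tilde u_\Lambda$ on $B$ is $O(N^{-k/(2k+2m)})$.*

*Proof.* First let $e=0$ and condition on $\xi_*$. In the proof of Lemma 3.1 with $s=0$ and $\alpha=0$, the integrand of $\Phi$ acquires the factor $e^{i\eta\cdot\mathscr A\mathscr P[g]\xi_*}$. This factor has modulus one, so the bound on $|\kappa|$ is unchanged.

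With (3.10) or (4.2) we obtain $\int w|\hat u|^2\lesssim1$, where $w=\langle\eta\rangle^k$ or $w=\Delta$, respectively. Averaging over $\xi_*$ preserves this bound by Jensen's inequality. The noise multiplies $\hat u$ by a characteristic function, which also preserves it.

In both cases $|\{w\le t\}|\lesssim t^{m/k}$, for rays by (4.3). The first claim now follows from (2.2). The excess misclassification probability is the integral of $|u|$ over the part of $B$ where the signs differ. It is therefore at most $|B|^{1/2}\|\tilde u_\Lambda-u\|_{L^2}$. ∎

## 5. Conclusion

The visibility condition decides whether a symmetry acts on measured data. In the model studied here, it also decides how the symmetry helps learning. Visible directions lower the dimension, and invisible directions raise the smoothness. The resulting rates are exact for regular measurements with $m>k$ and for balanced X-ray geometries. They cannot be improved by any network architecture, whether it works on the data directly or on a reconstruction.

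The results concern exponents. The constants depend on the template law and the scanner, and we have not analysed the training of particular networks. The lower bounds are for noise-free data. Natural next problems are the dependence of the constants on the angular range, the transition to a fixed noise level, and the exact rate for measurements that are neither regular nor balanced.
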